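# Distributionally Robust Max Flow under Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Ma, Orlin and Simchi-Levi (2020) showed that the expected max flow under the worst coupling of given finitely supported arc capacity distributions can be computed in polynomial time. We ask whether this survives when the coupling is known to be $k$-wise independent. We prove lower bounds that hold already for acyclic networks with 0/1 capacities. For every fixed $k\ge2$, it is NP-complete to decide whether the worst-case expected max flow is zero. When $k$ is part of the input, the question is EXP-complete, and its deterministic time complexity on $m$ arcs is $2^{\Theta(m)}$, up to a polynomial factor in the input length. This lower bound needs no complexity assumption. The hardness results apply to approximation within any multiplicative factor, and EXP-completeness persists for $k$ as large as $m-m^{\eta}$, for any fixed $0<\eta<1$. On the same networks, the expected max flow under full independence has a known fully polynomial randomized approximation scheme.

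## 1 Max Flow with $k$-wise Independent Arc Capacities

Let $G=(N,A)$ be a directed network with source $s$, sink $t$ and $m$ arcs. Each arc $e$ has a random capacity $\tilde u_e$ with a given marginal distribution, and $Z(\tilde u)$ denotes the value of the max flow. Throughout, capacities take values in $\{0,1\}$ and may be deterministic, and probabilities are rationals written in binary. We use parallel arcs for convenience. They can be removed by subdividing with deterministic arcs.

Let $\Gamma_k$ be the set of couplings of the marginals under which any $k$ or fewer capacities are mutually independent. We study

$$W_k(G):=\min_{\theta\in\Gamma_k}\ \mathbb E_{\tilde u\sim\theta}[Z(\tilde u)]. \tag{*}$$

Both ends of the sequence $W_1\le W_2\le\dots\le W_m$ are well studied. For $k=1$, a model that goes back at least to Weiss (1986), Chen, Ma, Orlin and Simchi-Levi (2020) compute (*) from a single min-cost flow problem and build a worst-case coupling from nested cuts. For $k=m$ the capacities are independent. If also $Z\le1$, then $W_m$ is the two-terminal reliability. This is #P-hard to compute exactly (Valiant (1979)), but it has a fully polynomial randomized approximation scheme. See Feng, Fu and Guo (2026), and Arenas et al. (2021) for acyclic networks.

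We show that between these ends even the following question is hard.

> **Zero-Flow.** Given $G$, the marginals and $k$, is $W_k(G)=0$?

An approximation of $W_k$ within any multiplicative factor answers this question. We write $|I|$ for the length of the input.

**Theorem 1.1.** *Zero-Flow is EXP-complete. It can be decided in time $2^{O(m)}|I|^{O(1)}$, and there is a constant $\gamma>0$ such that no deterministic algorithm decides it in time $2^{\gamma m}|I|^{O(1)}$. The hardness statements hold for acyclic networks with $Z\le 1$.*

The upper bound comes from writing (*) as a linear program with one variable for each of the $2^m$ outcomes. No deterministic method improves on that program by more than a constant factor in the exponent. The next two results show that hardness begins at $k=2$ and lasts almost until $k=m$.

**Theorem 1.2.** *For every fixed $k\ge2$, Zero-Flow is NP-complete. For every fixed $k\ge 2$ and $0<\eta<1$, it is NP-hard to distinguish $W_k=0$ from $W_k\ge m^{1-\eta}$. Both statements hold for acyclic networks whose probabilities have polynomially bounded denominators.*

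**Theorem 1.3.** *Fix $0<\eta<1$ and an integer function $k(m)$ computable in time polynomial in $m$. Restrict Zero-Flow to acyclic networks with $Z\le1$ and $k=k(m)$. If $2\le k(m)\le m-m^\eta$ for all large $m$, the problem is NP-hard. If $m^\eta\le k(m)\le m-m^\eta$ for all large $m$, it is EXP-complete.*

We know of no earlier hardness result for (*) with fixed $k$, or for its approximation with any $k$. Benjamini, Gurel-Gurevich and Peled (2012) study extremal probabilities of monotone events under $k$-wise independence. Ramachandra and Natarajan (2020) give a closed form for the largest probability of a union of pairwise independent events, which yields $W_2$ for a single path. The closest hardness results concern arbitrary prescribed probabilities of pairs of events. Their consistency is NP-hard to decide (Pitowsky (1991)), and the best bounds on a union are NP-hard to compute even for consistent data (Kaski, Mannila and Mohapatra (2026)). Those reductions store the instance in the pair probabilities. In (*) these probabilities are forced to be products, so the network has to store the instance.

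A different model lets an adversary delete a given number of arcs after a path flow has been chosen. Matuschke (2025) proves that this problem is NP-hard for two deletions and $\mathrm P^{\mathrm{NP}[\log]}$-hard in general. His reduction uses dummy flow to make selected constraints binding, and our Lemma 2.4 uses dummy cuts in the same spirit.

**Remark 1.4.** Our networks are directed, have unequal marginals, and contain deterministic arcs. The positive values in Theorem 1.1 are exponentially small. We make no claim about estimating a worst-case connection probability within a constant additive error. For randomized algorithms, Theorem 1.1 excludes polynomial time unless $\mathrm{BPP}=\mathrm{EXP}$. △

## 2 Expressing the Worst-Case Coupling as a Packing of Cuts

We first introduce a packing problem and show that (*) contains it. We then show how to make a packing obey side constraints, such as "these two nodes are never both on the source side."

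### 2.1 A Cut Packing Problem

A *rated network* $H$ is an $s$-$t$ network with a rational *rate* $c_e\ge0$ on each arc. Arcs of rate zero are *rigid*. A *cut* is a node set $X$ that contains $s$ but not $t$, and whose set $\partial X$ of leaving arcs contains no rigid arc. We call $H$ *$k$-thick* if $|\partial X|\ge k$ for every cut. Let $\sigma(H)$ be the least positive integer that is at least $\sum_e c_e$.

For nonnegative weights $y_X$ on the cuts, an arc set $R$ and a node set $S$, write

$$|y|:=\sum_X y_X,\qquad y[R]:=\sum_{X:\,R\subseteq\partial X}y_X,\qquad y\langle S\rangle:=\sum_{X:\,S\subseteq X}y_X,\qquad c(R):=\prod_{e\in R}c_e .$$

We call $y[R]$ the *load* of $R$. A *$k$-packing* is a feasible solution of

$$\operatorname{val}_k(H):=\max\{\,|y| : y\ge 0,\ \ y[R]\le c(R)\text{ for every set $R$ of $k$ arcs}\,\}. \tag{CutPacking}$$

For $k=1$ this is the classical packing of cuts, whose value is the length of a shortest path (cf. Fulkerson (1968)). For larger $k$, the constraints are one level of the spread condition of Talagrand (2010).

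If $H$ is $k$-thick, every $k$-packing satisfies

$$y[R]\le c(R)\,\sigma(H)^{k-|R|}\qquad\text{whenever }|R|\le k. \tag{1}$$

Indeed, any $\partial X$ that contains $R$ also contains a $k$-element superset of $R$, so (1) follows by summing the constraints of these supersets. In particular, $|y|\le\sigma(H)^k$.

### 2.2 Connecting Packings and Couplings

For rare events, upper bounds on the $k$-fold intersections can be completed to exact $k$-wise independence. Kaski, Mannila and Mohapatra (2026) use the same elementary construction for pairs. Below, $p(R):=\prod_{e\in R}p_e$, and $D[R]:=\sum_{T\supseteq R}D(T)$ for a function $D$ on sets.

**Lemma 2.1.** *Let $E$ be a finite set, and let $p_e\ge0$ with $\sum_{e\in E}p_e\le1$. Let $D$ put nonnegative weights on subsets of $E$ of size greater than $k$, with $D[R]\le p(R)$ whenever $|R|=k$. Then there is a distribution $P$ on sets $T\subseteq E$ under which the events $\{e\in T\}$ are $k$-wise independent with probabilities $p_e$, and*

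$$P(T)=D(T)\ \text{ for }|T|>k,\qquad P(R)=p(R)-D[R]\ \text{ for }|R|=k.$$

*Proof.* Set $P=D$ on sets of size greater than $k$. For $|R|=k,k-1,\dots,0$ in turn, set $P(R):=p(R)-\sum_{T\supsetneq R}P(T)$, so that $P[R]=p(R)$. For $|R|=k$ this value is nonnegative by assumption. For $|R|<k$ it is nonnegative by induction, since

$$\sum_{T\supsetneq R}P(T)\le\sum_{e\notin R}P[R\cup\{e\}]=p(R)\sum_{e\notin R}p_e\le p(R).$$

The case $R=\emptyset$ shows that $P$ has total mass one. The identities $P[R]=p(R)$ for $|R|\le k$ give $k$-wise independence by inclusion-exclusion. ∎

Let $H$ be $k$-thick, let $\sigma=\sigma(H)$, and let $\lambda>0$ be rational. Form $G(H,\lambda)$ by adding:

- a path $Q$ of $k$ arcs from a new source to $s$, with rates $\sigma,\dots,\sigma,\ \sigma+\lambda/\sigma^{k-1}$, so that $c(Q)=\sigma^k+\lambda$;
- a set $K$ of $k$ parallel arcs of rate $\sigma$ from $t$ to a new sink.

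Let $1/\varepsilon$ be the total rate of the resulting network, rounded up. An arc of $Q$ has capacity **one** with probability $\varepsilon c_e$. Every other arc has capacity **zero** with probability $\varepsilon c_e$. All flow passes through $Q$, so $Z\le1$.

**Lemma 2.2.** $W_k(G(H,\lambda))=\varepsilon^k\max\{\lambda-\operatorname{val}_k(H),\,0\}$.

*Proof.* Fix $\theta\in\Gamma_k$. Whenever $H$ has no $s$-$t$ path of capacity one, the nodes reachable from $s$ along arcs of capacity one form a cut $X$, and all arcs of $\partial X$ have capacity zero. Let $\varepsilon^k y_X$ be the probability of obtaining $X$. By $k$-wise independence, $y$ is a $k$-packing. Hence $H$ is disconnected with probability at most $\varepsilon^k\operatorname{val}_k(H)$.

All of $Q$ has capacity one with probability $\varepsilon^k(\sigma^k+\lambda)$, and all of $K$ has capacity zero with probability $\varepsilon^k\sigma^k$. Therefore $\mathbb E_\theta Z\ge\varepsilon^k(\lambda-\operatorname{val}_k(H))$. Since $Z\ge0$, this proves one inequality.

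For the other, take a $k$-packing with $|y|=\min\{\lambda,\operatorname{val}_k(H)\}$. Describe an outcome by the set $T$ consisting of the arcs in $Q$ of capacity one and the arcs outside $Q$ of capacity zero. Let $D$ put weight $\varepsilon^k\sigma^k$ on $Q\cup K$, and add weight $\varepsilon^ky_X$ on $Q\cup\partial X$ for each cut $X$. All these sets have more than $k$ elements. We check that $D[R]\le\varepsilon^kc(R)$ for each $k$-set $R$ with $D[R]>0$.

- If $R$ meets $K$, then $R\subseteq Q\cup K$ and $D[R]=\varepsilon^k\sigma^k$. All rates in $R$ are at least $\sigma$.
- If $R$ contains an arc of $H$, its arcs outside $H$ lie in $Q$ and have rates at least $\sigma$. Apply (1) to its arcs in $H$.
- If $R=Q$, then $D[R]=\varepsilon^k(\sigma^k+|y|)\le\varepsilon^kc(Q)$.

Lemma 2.1, with $p_e=\varepsilon c_e$, now gives a coupling $P\in\Gamma_k$. Positive flow requires $T\supseteq Q$. Every $T\supsetneq Q$ of positive probability is in the support of $D$, and so has zero flow. Thus $\mathbb E_P Z\le P(Q)=\varepsilon^k(\lambda-|y|)$. ∎

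### 2.3 Two Operations on Rated Networks

The first operation raises the order of the constraints without changing the packings. For $k\ge j$, to *lift* $H$ from order $j$ to order $k$ is to add $k-j$ parallel arcs of rate one from $s$ to $t$.

**Lemma 2.3.** *Suppose that $H$ is $j$-thick and all its positive rates are at least one. Then its lift is $k$-thick, and the $k$-packings of the lift are exactly the $j$-packings of $H$.*

*Proof.* The cuts are unchanged, and the new arcs leave every cut. The constraint for $j$ old arcs together with all the new arcs is the old constraint. Conversely, let $y$ be a $j$-packing, and let $R$ be a $k$-set of positive load. Then $R$ contains no rigid arc, and it contains a set $R_0$ of $j$ old arcs. So $y[R]\le y[R_0]\le c(R_0)\le c(R)$. ∎

The second operation adds side constraints. Let $H$ be $k$-thick, with node set $N$ and $\sigma=\sigma(H)$. A *test* consists of a list $U$ of at least $k$ nodes of $N\setminus\{t\}$, with repetitions allowed, and a rational bound $b\in[0,\sigma^k]$. A node set $S$ is *tested* if it is the set of entries at some $k$ positions of $U$. A packing *passes* the test if $y\langle S\rangle\le b$ for every tested $S$. One test can thus impose exponentially many constraints.

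Given tests $(U_f,b_f)$ for $f=1,\dots,F$, with $F\ge1$, put

$$L:=F\sigma,\qquad B:=\sigma^k+L^k,\qquad b_0:=\sigma^k,\qquad h_0:=t.$$

Form a rated network $H^+$, with source $s$ and a new sink $t^+$, by adding the following to $H$.

- For each $v\in N\setminus\{t\}$, add a *copy* $v'$ and rigid arcs $(v,v')$ and $(t,v')$. Write $S'$ for the set of copies of $S$.
- For $f=1,\dots,F$, add a node $h_f$. For each position of $U_f$, with entry $v$, add a *probe* arc $(v',h_f)$ of rate $\sigma$.
- For $f=0,\dots,F$, add a node $g_f$. Add a *light bundle* of $k$ parallel arcs $(h_f,g_f)$ with rates $\sigma,\dots,\sigma,\ b_f/\sigma^{k-1}$, and a *heavy bundle* of $k$ parallel arcs $(g_f,t^+)$ of rate $L$.

This adds $O(|N|+kF+\sum_f|U_f|)$ arcs and preserves acyclicity. The idea is that a packing of large weight must put weight $B$ on cuts containing $t$. These cuts use all but $b_f$ of the room available along test $f$.

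**Lemma 2.4.** *Suppose $\operatorname{val}_k(H)\le\lambda$. Then $H^+$ is $k$-thick, $\operatorname{val}_k(H^+)\le\lambda+B$, and the following hold.*

*(a) If a $k$-packing $y$ of $H$ passes all tests, then $H^+$ has a $k$-packing $y^+$ with $|y^+|=|y|+B$ and $y^+\langle S'\rangle=y\langle S\rangle+B$ for all $S\subseteq N\setminus\{t\}$.*

*(b) If a $k$-packing $y^+$ of $H^+$ has $|y^+|\ge\lambda+B-\delta$, then $H$ has a $k$-packing $y$ with $|y|\ge\lambda-\delta$ and*

$$y\langle S\rangle\le y^+\langle S'\rangle-B+\delta\qquad\text{for all }S\subseteq N\setminus\{t\}. \tag{2}$$

*Moreover, $y\langle S\rangle\le b_f+\delta$ for every set $S$ tested by test $f$.*

*Proof.* Call a cut of $H^+$ *outer* if it contains $t$, and *inner* otherwise. An inner cut restricts to a cut of $H$. An outer cut is left by the whole of one of the two bundles of index $0$. So $H^+$ is $k$-thick. In any $k$-packing $y^+$, the outer cuts have total weight $\omega\le b_0+L^k=B$, and the inner cuts restrict to a $k$-packing $y$ of $H$, with $|y|\le\lambda$. This bounds $\operatorname{val}_k(H^+)$.

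For (b), the same bounds give $|y|\ge\lambda-\delta$ and $\omega\ge B-\delta$. Because of the rigid arcs, a cut that contains $t$ or $S$ also contains $S'$. Hence $\omega+y\langle S\rangle\le y^+\langle S'\rangle$, which gives (2).

Now let $S$ come from $k$ positions of $U_f$. A cut that contains $S'$ is left by the $k$ corresponding probes, or by light bundle $f$, or by heavy bundle $f$. Therefore

$$y^+\langle S'\rangle\le\sigma^k+b_f+L^k=B+b_f,$$

and (2) gives $y\langle S\rangle\le b_f+\delta$.

For (a), give weight $y_X$ to the inner cut $X\cup X'$. Its leaving arcs are those of $X$ in $H$ and the probes that start in $X'$. We add outer cuts that contain $N$ and all copies. At each index $f$, such a cut is left by the probes (take $h_f,g_f$ outside, possible for $f\ge1$), by the light bundle (take only $h_f$ inside), or by the heavy bundle (take both inside). We use the following weights, omitting any of weight zero.

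| Leaving arcs | Weight |
|---|---|
| light bundle $f$ and the heavy bundles of all other indices, for $0\le f\le F$ | $b_f$ |
| the probes of test $f$ and the heavy bundles of all other indices, for $1\le f\le F$ | $\sigma^k-b_f$ |
| all heavy bundles | $L^k-F\sigma^k$ |

A light bundle contains a rigid arc only when $b_f=0$, so all sets used are cuts. The weights are nonnegative and sum to $B$, which gives both identities in (a). Each heavy arc has load $B-\sigma^k=L^k$. It remains to check the constraint of a $k$-set $R$ of positive load.

1. *$R$ contains an arc of $H$.* Only inner cuts contribute, and the arcs of $R$ outside $H$ are probes, of rate $\sigma$. The constraint follows from (1).
2. *$R$ meets light bundle $f$.* Only one cut contributes, with weight $b_f$. One of its leaving arcs has rate $b_f/\sigma^{k-1}\le\sigma$, and the others have rates at least $\sigma$. So $c(R)\ge b_f$.
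3. *$R$ consists of heavy arcs.* Its load is at most $L^k=c(R)$.
4. *$R$ contains a probe, and its other arcs are probes or heavy arcs.* Here $c(R)\ge\sigma^k$. If $R$ contains a heavy arc, only one cut contributes, with weight at most $\sigma^k$. If $R$ contains probes of two tests, only inner cuts contribute, and $|y|\le\sigma^k$ by (1). Otherwise $R$ consists of $k$ probes of one test $f$, corresponding to a tested set $S$. Its load is then $\sigma^k-b_f+y\langle S\rangle\le\sigma^k$.

These cases are exhaustive. ∎

## 3 Encoding Computations in the Worst-Case Coupling

Both reductions start from the same network. For $n$ variables that each take $q\ge2$ values, let $H_0(n,q)$ have a node $v_{i,a}$ for each variable $i$ and value $a$. Each such node has an arc $(s,v_{i,a})$ of rate $q-1$ and an arc $(v_{i,a},t)$ of rate one. This network is $1$-thick, and $y$ is a $1$-packing exactly when

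$$|y|-(q-1)\le y\langle\{v_{i,a}\}\rangle\le1\qquad\text{for all }i,a. \tag{3}$$

So $\operatorname{val}_1(H_0)\le q$. A $1$-packing of weight $q$ is $q$ times a distribution on cuts that contain each $v_{i,a}$ with probability $1/q$. We identify an assignment $(a_1,\dots,a_n)$ with the cut $\{s,v_{1,a_1},\dots,v_{n,a_n}\}$.

### 3.1 Fixed $k$: Proof of Theorem 1.2

The set $\Gamma_k$ is described by nonnegativity and $O(m^k)$ linear equations. If some member is supported on outcomes of zero flow, then a basic solution uses only $O(m^k)$ such outcomes. Their list is a certificate that can be checked by max flow and linear programming. So the problem is in NP.

For hardness we reduce from 3-colorability of a graph with $n$ vertices and edge set $E$. Lift $H_0(n,3)$ to order two. Apply Lemma 2.4 with $\lambda=3$ and the following two-element lists, each with bound zero:

- $(v_{i,a},v_{i,a'})$ for each vertex $i$ and colors $a<a'$;
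- $(v_{i,a},v_{j,a})$ for each edge $ij$ and color $a$.

Lift the result to order $k$, call it $H$, and let $G:=G(H,3+B)$. All rates in $H$ are polynomially bounded integers, so Lemma 2.3 applies to both lifts. The network $G$ is acyclic and has $Z\le1$. Since $k$ is fixed, its probabilities have polynomially bounded denominators.

Suppose the graph has a proper 3-coloring. Give weight one to each of the three cyclic shifts of its colors. This packing satisfies (3) and passes all tests. Lemmas 2.3 and 2.4(a) give $\operatorname{val}_k(H)=3+B$, and Lemma 2.2 gives $W_k(G)=0$.

Conversely, put $\delta:=1/(5n+3|E|)$ and suppose that $W_k(G)\le\varepsilon^k\delta$. Lemmas 2.2, 2.3 and 2.4(b) give a $1$-packing $y$ of $H_0(n,3)$ with $|y|\ge3-\delta$ and $y\langle S\rangle\le\delta$ for every listed pair $S$. By the Bonferroni inequality and (3), the cuts containing no node of a given vertex $i$ have weight at most

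$$|y|-\sum_a y\langle\{v_{i,a}\}\rangle+\sum_{a<a'}y\langle\{v_{i,a},v_{i,a'}\}\rangle\le|y|-3(|y|-2)+3\delta\le5\delta.$$

The cuts that miss some vertex, or contain a listed pair of some edge, therefore have weight at most $(5n+3|E|)\delta=1<|y|$. Any remaining cut yields a proper coloring.

Thus $W_k(G)=0$ if the graph is 3-colorable, and otherwise $W_k(G)>\varepsilon^k\delta\ge m_0^{-C}$. Here $m_0$ is the number of arcs of $G$, and $C$ depends only on $k$.

Finally, join $M$ copies of $G$ in parallel. This multiplies $W_k$ by $M$, because a $k$-wise independent coupling restricts to one on each copy, and optimal couplings of the copies can be combined independently. With $M=m_0^{\lceil (C+1)/\eta\rceil}$ and $m=Mm_0$, we have $Mm_0^{-C}\ge m^{1-\eta}$. ∎

### 3.2 A Coupling Problem for Circuits

For Theorem 1.1 we need a hard problem whose constraints resemble tests. Linear programs can simulate computation (Dobkin, Lipton and Reiss (1979)), and succinctly described zero-sum games are EXP-complete (Feigenbaum, Koller and Shor (1995)). The next lemma is a form of this known principle, with the size bound we need.

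**Lemma 3.1.** *Let $\Lambda$ be a language decidable in deterministic time $2^{O(\ell^\beta)}$ on inputs of length $\ell$, where $\beta\ge1$ is an integer. There are a constant $r$ and a polynomial-time map that takes an input $x$ to an integer $k$ with $4\le k=O(\ell^\beta)$ and to a Boolean circuit of fan-in two and size $O(\ell^\beta)$, with the following property. The circuit outputs a bit declaring its input valid or invalid, together with $r$ blocks of $k$ bits. We have $x\in\Lambda$ if and only if some distribution on valid inputs makes each block uniform on $\{0,1\}^k$.*

*Proof.* Take the standard computation table of a one-tape machine for $\Lambda$. It has cells $g=(\tau,i)$ with $0\le\tau,i<2^n$, where $\ell\le n=O(\ell^\beta)$ and positions $i$ are taken modulo $2^n$. Each cell holds a symbol from a fixed alphabet $\Sigma$. Row $\tau=0$ holds the initial configuration. For $\tau\ge1$, the symbol of $g$ is a fixed function $\varphi$ of the symbols of its parents $g_j=(\tau-1,i+j)$, for $j\in\{-1,0,1\}$. We arrange that $x\in\Lambda$ exactly when the cell $g^*=(2^n-1,0)$ holds a designated accepting symbol.

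For $w=(w_{-1},w_0,w_1)\in\Sigma^3$, let $\operatorname{out}(g,w)$ be $\varphi(w)$ if $\tau\ge1$, and the initial symbol of $g$ if $\tau=0$. Introduce unknowns $z(g,w)\ge0$. At $g^*$, keep only those for which $\operatorname{out}(g^*,w)$ is the accepting symbol. Impose

$$\sum_w z(g,w)=1\qquad\text{for all }g, \tag{4}$$

$$\sum_{w:\,w_j=a}z(g,w)+\sum_{w:\,\operatorname{out}(g_j,w)\ne a}z(g_j,w)=1\qquad\text{for all }g\text{ with }\tau\ge1,\text{ all }j,\text{ and all }a\in\Sigma. \tag{5}$$

If $x\in\Lambda$, a solution puts weight one on the true parent symbols of each cell, and on an arbitrary $w$ in row zero.

Conversely, in any solution, $z(g,w)>0$ implies that $\operatorname{out}(g,w)$ is the true symbol of $g$. This is clear for $\tau=0$. For $\tau\ge1$, apply (5) with $a$ the true symbol of $g_j$. The second sum vanishes by induction, so by (4) all the weight at $g$ has $w_j=a$. This holds for each $j$, which proves the claim. Equation (4) at $g^*$ then shows that $x\in\Lambda$.

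Name each equation by its cell and a tag of constant length, using $k=2n+O(1)$ bits with $k\ge4$. For each $k$-bit string that names no equation, add a new unknown and an equation setting it equal to one. There are now exactly $2^k$ equations, each with 0/1 coefficients and right side one. Each unknown $z_u$ occurs in $d_u$ equations, where $1\le d_u\le4+3|\Sigma|$. Put $r:=(4+3|\Sigma|)!$, and associate with $u$ the list of the names of its equations, each repeated $r/d_u$ times.

A valid input to the circuit is the name $u$ of an unknown together with a shift in $\mathbb Z_r$. The output is the list of $u$, rotated by that shift. Computing the list and checking validity take a constant number of increments, decrements, comparisons and selections on $O(n)$ bits, and one lookup in $x$. So the circuit has size $O(n)$.

Given a solution $z$, choose $u$ with probability $d_uz_u/2^k$, and choose an independent uniform shift. Summing all equations shows that these probabilities add up to one. A given block equals the name of a given equation with probability $2^{-k}\sum z_u=2^{-k}$, where the sum is over the unknowns in that equation.

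Conversely, suppose all blocks are uniform, and let $\pi_u$ be the probability of $u$. The expected number of blocks that name a given equation is $r2^{-k}=\sum\pi_u\,r/d_u$, again summing over the unknowns in that equation. So $z_u:=2^k\pi_u/d_u$ is a solution. ∎

### 3.3 Connecting Circuits and Networks: Proof of Theorem 1.1

Problem (*) is a linear program with at most $2^m$ variables and at most $2^m$ equations, whose coefficients have polynomial length. This gives the upper bound and membership in EXP.

For hardness, take $\Lambda$, $x$, $k$ and the circuit from Lemma 3.1. Introduce the following Boolean variables:

- a mask $\xi$;
- one variable for each input and gate, representing its value plus $\xi$ modulo two;
- one unmasked variable for each of the $rk$ block bits.

Correct evaluation of each gate, validity of the input, and correctness of each block bit are *local constraints*, each on at most four variables. There are $n=O(\ell^\beta)$ variables and $O(\ell^\beta)$ local constraints. We have $x\in\Lambda$ exactly when some distribution on satisfying assignments makes each block uniform. In that case we may take $\xi$ uniform and independent of the circuit input, so that every single variable is uniform too.

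We enforce the local constraints at order four and only the $r$ block constraints at order $k$. This keeps the number of arcs linear.

1. Lift $H_0(n,2)$, with values $a\in\{0,1\}$, to order four. Call the result $H_1$.
2. Apply Lemma 2.4 at order four with $\lambda=2$. Use one test for each pair $\{v_{i,0},v_{i,1}\}$, and one for the nodes of each local assignment that violates its constraint. Pad each list to length four by repetition, and give it bound zero. Call the result $H_2$, write $B_1$ for the constant $B$, and put $\lambda_1:=2+B_1$.
3. Lift $H_2$, whose rates are integers, to order $k$. Call the result $H_3$. Then $\operatorname{val}_k(H_3)\le\lambda_1$.
4. Apply Lemma 2.4 to $H_3$ at order $k$ with $\lambda=\lambda_1$. Use one test for each block. Its list consists of the $2k$ copies $v'_{i,a}$ made in Step 2 for the variables of that block, and its bound is $B_1+2^{1-k}$. Call the result $H_4$, write $B_2$ for the new constant $B$, and put $\lambda_2:=\lambda_1+B_2$.
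5. Output $G:=G(H_4,\lambda_2)$ and $k$.

The bound in Step 4 is admissible. With $\sigma$ and $L$ as in Step 2, the total rate of $H_3$ is at least $2+\sigma+L$. Hence $\sigma(H_3)^k\ge2+\sigma^4+L^4\ge B_1+2^{1-k}$.

The network $G$ is acyclic and has $Z\le1$. Steps 1 and 2 create $O(\ell^\beta)$ arcs, Steps 3 and 5 add $O(k)$, and Step 4 adds $O(\ell^\beta+rk)$. Thus

$$m=O(\ell^\beta). \tag{6}$$

All numbers have polynomial length, so the reduction takes polynomial time. We claim that $W_k(G)=0$ if and only if $x\in\Lambda$.

Suppose $x\in\Lambda$, and let $y$ be twice the distribution on assignments described above. By (3) and Lemma 2.3, it is a $4$-packing of $H_1$, and it passes the tests of Step 2. Lemmas 2.4(a) and 2.3 give a $k$-packing $y^+$ of $H_3$ of weight $\lambda_1$, with $y^+\langle S'\rangle=B_1+y\langle S\rangle$.

Consider a set $S$ of $k$ of the $2k$ nodes of a block. If it contains both nodes of some variable, then $y\langle S\rangle=0$. Otherwise it specifies the whole block, and $y\langle S\rangle=2^{1-k}$. So $y^+$ passes the tests of Step 4. Lemma 2.4(a) gives $\operatorname{val}_k(H_4)=\lambda_2$, and Lemma 2.2 gives $W_k(G)=0$.

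Conversely, suppose $W_k(G)=0$. By Lemma 2.2 and Lemma 2.4(b) with $\delta=0$, the network $H_3$ has a $k$-packing $y^+$ of weight $\lambda_1$ that passes the tests of Step 4. By Lemma 2.3, it is a $4$-packing of $H_2$. A second use of Lemmas 2.4(b) and 2.3 gives a $1$-packing $y$ of $H_0(n,2)$ of weight two that passes the tests of Step 2. By (2), for every set $S$ that specifies a block,

$$y\langle S\rangle\le y^+\langle S'\rangle-B_1\le2^{1-k}.$$

Under the distribution $y/2$, the nodes $v_{i,0}$ and $v_{i,1}$ each appear with probability $1/2$, and they never appear together. So exactly one of them appears, and $y/2$ is a distribution on assignments. These assignments satisfy all local constraints. Each of the $2^k$ values of a block has probability at most $2^{-k}$, so each block is uniform. Hence $x\in\Lambda$.

Every language in EXP satisfies the hypothesis of Lemma 3.1 for some $\beta$, so Zero-Flow is EXP-hard.

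Finally, the time hierarchy theorem of Hartmanis and Stearns (1965) gives a language decidable in deterministic time $O(2^{3\ell})$ but not in time $O(2^\ell)$. For this language, (6) gives $m\le C\ell$ for some constant $C$. An algorithm for Zero-Flow with running time $2^{m/(2C)}|I|^{O(1)}$ would decide the language in time $2^{\ell/2}\ell^{O(1)}$, a contradiction. So we may take $\gamma=1/(2C)$. ∎

### 3.4 Nearly Full Independence: Proof of Theorem 1.3

It remains to increase $k$ and $m$ by the same amount. Let $G$ be an instance with $Z\le1$, and let $\theta_0$ be its independent coupling. Let $\alpha$ be half of the least positive probability of an outcome under $\theta_0$. This number is computable in polynomial time. For $d\ge1$, form $G_d$ by placing a path of $d$ new arcs before the source, each of capacity one with probability $\alpha$.

**Lemma 3.2.** $W_{k+d}(G_d)=\alpha^d\,W_k(G)$.

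*Proof.* Take a $(k+d)$-wise independent coupling and condition on all new arcs having capacity one. The old capacities keep their marginals and are $k$-wise independent. This gives $W_{k+d}(G_d)\ge\alpha^dW_k(G)$.

For the reverse inequality, let $\theta$ attain $W_k(G)$, and let $\pi$ be the independent coupling of the new arcs. For $w\in\{0,1\}^d$ with $|w|$ ones, and $u$ in the support of $\theta_0$, set

$$P(w,u):=\pi(w)\theta_0(u)+(-1)^{d-|w|}\alpha^d\big(\theta(u)-\theta_0(u)\big).$$

If $|w|=d$, this equals $\alpha^d\theta(u)$. Otherwise $\pi(w)\ge\alpha^{d-1}/2$ and $\theta_0(u)\ge2\alpha$, so again $P(w,u)\ge0$.

The second term vanishes when we sum out any one new arc. It also vanishes when we sum out all but at most $k$ of the old arcs. Any set of at most $k+d$ arcs either omits a new arc or contains at most $k$ old arcs. So $P$ is a $(k+d)$-wise independent coupling, and its expected max flow is $\alpha^dW_k(G)$. ∎

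For the first statement of Theorem 1.3, start from the single-copy instance of Section 3.1 with $k_0=2$. For the second, start from an instance of Section 3.3 with parameter $k_0$. In either case let $m_0\ge k_0$ be its number of arcs, which we may assume to be large, and put $m:=m_0^{\lceil1/\eta\rceil}$.

The hypotheses give $d:=k(m)-k_0\ge0$ and $m_0+d\le m^\eta+k(m)\le m$. Apply Lemma 3.2 if $d>0$. Then add $m-m_0-d$ isolated arcs, which do not affect the value. The result is an acyclic instance with $Z\le1$, exactly $m$ arcs, and parameter $k(m)$. Its value is zero if and only if the original value is zero. ∎
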